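# Exact Robust Convex Restriction for AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertain demand and renewable generation force grid operators to stay away from their operating limits, and any excess distance is paid for in generation cost. The robust convex restriction of Lee, Turitsyn, Molzahn, and Roald certifies AC feasibility over an ellipsoid of radius $\gamma$. It is only a sufficient condition, and it can overestimate a worst-case flow by an amount proportional to $\gamma$. We construct a robust convex restriction for the same model that is also necessary at the dispatch around which it is built, and is tangent to the true robust constraints there. This holds whenever an explicit curvature ratio is below one, which is the case for all small $\gamma$ if the limit has nonzero sensitivity to the uncertainty. For the remaining limits, the error is $O(\gamma^3)$. Unless P = NP, neither the threshold one nor the exponent three can be improved. For small $\gamma$, the resulting sequential algorithm converges from a nondegenerate global optimum of the nominal problem to the global optimum of the robust problem.

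## I. Introduction

An optimal power flow (OPF) solution is computed from forecasts, but the grid has to operate under the injections that actually occur. Robust AC OPF therefore asks for the cheapest dispatch at which the power flow equations have an admissible solution for every realization in an uncertainty set. Tractable methods replace this requirement by a stronger one, and so give up capacity that could safely be used. This paper determines when that loss can be removed.

### A. Literature Review

*1) Robust AC Optimal Power Flow:* Relaxation-based constraint tightening [2] protects the operating limits but does not establish solvability. The inner approximation in [3] needs an adjustable injection at every bus. The piecewise affine method in [4] gives approximate robust feasibility. Lee, Turitsyn, Molzahn, and Roald [1] obtained a convex condition that guarantees both solvability and the operating limits on meshed networks. Their Theorems 1 and 2 are the results improved here.

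*2) Convex Restriction:* The condition in [1] builds on [5], [6]. It encloses all states in one polytope by Brouwer's theorem and bounds each nonlinear term separately over that polytope. Reference [7] proves that sequential convex restriction reaches a Karush–Kuhn–Tucker (KKT) point in the nominal case. In the robust case, [1] and [7] bound the optimality gap instead.

Recent certificates are tighter. Zhu [8] encloses the error of an affine predictor and substitutes the network equations into each limit before bounding it. Thacker [9] bounds the error of the linear prediction after contingencies. Both also establish local uniqueness. Both bound the quadratic remainder in absolute value, which leaves a margin of second order. Zhang and Chen [10] place contraction certificates at several sampled operating points.

*3) Nonlinear Robust Optimization:* Several ideas used below come from this literature.

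- Houska and Diehl [11] use a curvature bound to make the maximization over an ellipsoid concave, and note that the result is exact in special cases. This is the closest antecedent of our margins.
- Polyak [12] showed that smooth optimization over a small ball behaves like convex optimization. The iteration (8) and the radius (9) are his.
- Quadratic models of implicit constraints lead to trust-region subproblems [13].
- Feasible methods based on tangent convex majorants go back to [14], [15].

### B. Contribution

We expand each limit about its own worst-case power flow solution. An adjoint identity makes the expansion valid for every solution in a region before any such solution is known to exist. The same convex constraints can then certify solvability as well as the limits. The contributions are as follows.

1. We give a convex condition for robust solvability, local uniqueness, and feasibility (Theorem 1). It has no conservatism at its base dispatch when a curvature ratio $\rho$ is below one (Theorem 2), and has error $O(\gamma^3)$ without that assumption (Theorem 3). The error of [1] can be of order $\gamma$ (Proposition 1).
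2. We show on star networks that the threshold $\rho=1$ and the exponent three are optimal unless P = NP (Theorem 4).
3. We prove that the sequential algorithm reaches stationary points of the true robust problem, and give conditions under which it reaches the global optimum (Theorem 5).
4. For moderately loaded PQ networks of any size and topology, we prove exactness of the voltage limits under voltage fluctuations of up to 9% (Proposition 2).

Section II describes the model and Section III defines the robust problem. Section IV develops the restriction. Section V presents the algorithm, Section VI treats two examples analytically, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model and Preliminaries

### A. Notation

Vector norms are Euclidean and matrix norms are spectral. The symbol $\odot$ is the entrywise product, and $\mathbb C^n$ is identified with $\mathbb R^{2n}$. Subscripts $u$ and $\xi$ select blocks of vectors and matrices. Power flow solutions are assumed to be computed exactly.

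### B. Power Flow Equations and Operating Limits

We use the distributed slack model of [1]. The dispatch is $u=(p_{\rm g,ref},v_{\rm g})$ and the state is $x=(\theta_{\rm ns},v_{\rm pq},\Delta)$. The state collects the non-reference angles, the voltage magnitudes at PQ buses, and the power imbalance. Let $V$ be the complex voltages, $Y$ the admittance matrix, $\alpha$ the participation factors, and $C_{\rm g},C_{\rm d}$ the connection matrices. Then

$$
\begin{aligned}
C_{\rm g}(p_{\rm g,ref}+\alpha\Delta)-C_{\rm d}p_{\rm d}&=\operatorname{Re}(V\odot\overline{YV}),\\
-(C_{\rm d}q_{\rm d})_k&=\operatorname{Im}(V\odot\overline{YV})_k\quad\text{at each PQ bus }k.
\end{aligned}\tag{1}
$$

The operating limits bound active and reactive generation, voltage magnitudes, angle differences, and squared apparent line flows.

### C. Uncertainty Modelling

The uncertain injections are

$$
(p_{\rm d},q_{\rm d})=w^{(0)}+D\xi,\qquad \xi\in\mathcal B=\{\xi:\|\xi\|\le\gamma\},\quad\gamma>0 .
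$$

The choice $D=\Sigma^{1/2}$ gives the ellipsoid of [1]. We also allow rectangular $D$. We write (1) and the limits as

$$
f(x,u,\xi)=0,\qquad h_j(x,u,\xi)\le0,\quad j\in\mathcal O. \tag{2}
$$

The construction uses only that these functions are smooth and that $f$ has as many components as $x$. Hence $u$ may also contain participation factors or tap ratios, and $\xi$ may also affect impedances.

## III. Robust Feasibility: Definitions and Problem Formulation

**Definition 1.** A dispatch $u$ is *robustly feasible* if every $\xi\in\mathcal B$ admits a state $x$ satisfying (2).

We append a cost variable to $u$ and add the limit that generation cost does not exceed it. Minimizing the worst-case cost then takes the form

$$
\text{minimize } c^Tu\quad\text{subject to } u\text{ being robustly feasible.}\tag{3}
$$

The equations can have several solution branches. To select one, fix a compact set

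$$\mathcal P=\{x:h_j(x)\le0,\ j\in\mathcal F\}.$$

Its *faces* $h_j$ are smooth convex functions that are all negative at some common point. The polytope of [1] is an example. The faces are auxiliary, and $\mathcal P$ may extend beyond the operating limits.

**Definition 2.** A dispatch is *solvable* if every $\xi\in\mathcal B$ admits a solution of $f=0$ in the interior of $\mathcal P$. It is *robustly feasible in $\mathcal P$* if these solutions can be chosen to satisfy the limits.

## IV. Exact Robust Convex Restriction

Throughout this section, $h$ denotes one limit or one face.

### A. Preliminaries

*1) Regular Regions:* Let $\mathcal U$ be a compact convex set of dispatches and let $\mathcal R=\mathcal P\times\mathcal U\times\mathcal B$. A *solution* is a point $y=(x,u,\xi)\in\mathcal R$ with $f(y)=0$.

Write each matrix in the convex hull of $\nabla f(\mathcal R)$ as $[J\ \ J']$, where $J$ holds the columns belonging to $x$. The region is *regular* if every such $J$ is nonsingular. In that case, let $\mathcal T$ be the compact set of all matrices

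$$T=\begin{bmatrix}-J^{-1}J'\\ I\end{bmatrix}.$$

*2) Expansion About an Anchor:* An *anchor* is a solution $a=(\bar x,\bar u,\bar\xi)$. Define

$$
\mu=-\nabla_xf(a)^{-T}\nabla_xh(a),\qquad \Lambda=h+\mu^Tf,\qquad g=(g_u,g_\xi)=\nabla_{(u,\xi)}\Lambda(a),
$$

$$
\mathcal H(a)=\{T^T\nabla^2\Lambda(y)\,T:\ T\in\mathcal T,\ y\in\mathcal R\}.
$$

**Lemma 1.** In a regular region, each $(u,\xi)$ has at most one solution. Every solution $y$ satisfies

$$
h(y)=h(a)+g^T\delta+\tfrac12\delta^TW\delta,\qquad\delta=(u-\bar u,\ \xi-\bar\xi),\tag{4}
$$

for some $W\in\mathcal H(a)$. Let $x(u,\xi)$ be the implicit function through $a$. Then $F(u,\xi)=h(x(u,\xi),u,\xi)$ has gradient $g$ at $(\bar u,\bar\xi)$, and its Hessian there lies in $\mathcal H(a)$.

For solvable $u\in\mathcal U$, the true worst-case value of $h$ is therefore well defined:

$$\Phi(u)=\max_{\xi\in\mathcal B}F(u,\xi).$$

*3) Curvature Bounds:* A *curvature bound* at $a$ is a symmetric matrix $H$ together with a number $L$ such that

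$$
H_{uu}\succeq0,\quad H_{\xi\xi}\preceq LI,\quad\text{and}\quad W\preceq H,\ \ \|W_{\xi\xi}\|\le L\ \text{ for all }W\in\mathcal H(a).
$$

The next lemma verifies regularity and supplies such a bound.

**Lemma 2.** Let $J_0=\nabla_xf(a)$ be nonsingular. Let $T_0$ be the matrix $T$ formed from $\nabla f(a)$, and let $W_0=T_0^T\nabla^2\Lambda(a)T_0$. Suppose that for all $y\in\mathcal R$,

$$
\|I-J_0^{-1}\nabla_xf(y)\|\le\epsilon_1<1,\qquad
\|J_0^{-1}\nabla f(y)T_0\|\le\epsilon_2,\qquad
\|\nabla^2\Lambda(y)-\nabla^2\Lambda(a)\|\le\epsilon_3 .
$$

Put $\eta=\epsilon_2/(1-\epsilon_1)$ and

$$
\omega=\epsilon_3(\|T_0\|+\eta)^2+\|\nabla^2\Lambda(a)\|\,\eta\,(2\|T_0\|+\eta).
$$

Then $\mathcal R$ is regular, $\|W-W_0\|\le\omega$ on $\mathcal H(a)$, and a curvature bound is

$$
H=W_0+\omega I+\operatorname{blkdiag}(\|W_{0,uu}\|I,\,0),\qquad L=\|W_{0,\xi\xi}\|+\omega.\tag{5}
$$

The three expressions being bounded are explicit and vanish at $y=a$. Bounds on the derivatives of $f$ and $h$ up to order three thus give $\omega=O(\operatorname{diam}\mathcal R)$.

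A block-diagonal bound is also available. If $\|W\|\le\bar L$ and $\|W_{\xi\xi}\|\le L_0$ on $\mathcal H(a)$, then by Young's inequality any $L>L_0$ is admissible with

$$
H=\operatorname{blkdiag}(L'I,\,LI),\qquad L'=\bar L+\bar L^2/(L-L_0).\tag{6}
$$

*4) Margins:* The *margin* of $h$ at the anchor $a$ is

$$
M(u)=\max_{\xi\in\mathcal B}Q(u,\xi),\qquad Q(u,\xi)=h(a)+g^T\delta+\tfrac12\delta^TH\delta .
$$

**Lemma 3.** The margin is convex. Let $(d_i,e_i)$ be orthonormal eigenpairs of $H_{\xi\xi}$, and let $r(u)=\nabla_\xi Q(u,0)$, which is affine in $u$. Then $M(u)\le t$ if and only if there are $t_i\ge0$ and $\lambda\ge\max\{0,\max_id_i\}$ with

$$
Q(u,0)+\tfrac12\lambda\gamma^2+\sum_it_i\le t,\qquad (e_i^Tr(u))^2\le2t_i(\lambda-d_i).
$$

These are second-order cone constraints. With (6), $M$ is itself a convex quadratic function of $u$. One constraint per limit or face then suffices, so the count grows linearly with the network, as in [1].

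### B. Sufficient Condition for Robust Feasibility

**Theorem 1.** *(Robust Solvability and Feasibility)* Let $\mathcal R$ be regular. For each $j\in\mathcal F\cup\mathcal O$, choose an anchor with dispatch $\bar u$ and a curvature bound, and let $M_j$ be the margin. Define the convex sets

$$
\mathcal C=\{u\in\mathcal U:M_j(u)<0,\ j\in\mathcal F\},\qquad
\mathcal S=\{u\in\mathcal C:M_j(u)\le0,\ j\in\mathcal O\}.
$$

Then $\Phi_j(u)\le M_j(u)$ at every solvable $u\in\mathcal U$. If $\bar u\in\mathcal C$, then every $u\in\mathcal C$ is solvable, and every $u\in\mathcal S$ is robustly feasible. The state is unique in $\mathcal P$, has a nonsingular Jacobian, and depends smoothly on $(u,\xi)$.

Different constraints may use different anchors, and $\bar u$ need not satisfy the operating limits.

### C. Necessity of the Condition

Let $\bar u$ be solvable. Each $\xi\in\mathcal B$ then gives an anchor $(x(\bar u,\xi),\bar u,\xi)$. Denote its sensitivity by $g_\xi(\xi)$ and its curvature constant by $L(\xi)$. We say that $h$ has *curvature ratio* $\rho$ at $\bar u$ if

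$$
g_\xi(\xi)\ne0\quad\text{and}\quad\gamma L(\xi)\le\rho\,\|g_\xi(\xi)\|\qquad\text{for all }\xi\in\mathcal B.\tag{7}
$$

Anchors are selected by the iteration

$$
\xi^{(0)}=0,\qquad \xi^{(k+1)}=\gamma\,\frac{g_\xi(\xi^{(k)})}{\|g_\xi(\xi^{(k)})\|}.\tag{8}
$$

Each step requires one power flow solution and one adjoint linear solve.

**Theorem 2.** *(Exactness)* Let $\mathcal R$ be regular, let $\bar u\in\mathcal U$ be solvable, and let $h$ have curvature ratio $\rho<1$.

(i) The iteration (8) converges to the unique maximizer $\xi^*$ of $F(\bar u,\cdot)$ on $\mathcal B$. For some constant $C$, the margin anchored at $\xi^*$ satisfies

$$
0\le M(u)-\Phi(u)\le C\|u-\bar u\|^2\quad\text{for all solvable }u\in\mathcal U .
$$

In particular, $M(\bar u)=\Phi(\bar u)$.

(ii) For $k\ge1$, the margin anchored at $\xi^{(k)}$ satisfies

$$
0\le M(\bar u)-\Phi(\bar u)\le\frac{\gamma\,\|g_\xi(\xi^{(k)})\|}{2(1-\rho)}\,\rho^{2k}.
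$$

(iii) Suppose every limit and face has curvature ratio below one and is anchored at its own maximizer. Then $\bar u\in\mathcal C$, and $\bar u$ is robustly feasible in $\mathcal P$ **if and only if** $\bar u\in\mathcal S$.

If one constant $L$ serves all anchors, Lemma 1 gives $\|g_\xi(\xi)\|\ge\|g_\xi(0)\|-L\gamma$. Condition (7) then holds with $\rho<1$ whenever

$$
2L\gamma<\|g_\xi(0)\|.\tag{9}
$$

Curvature bounds remain valid when $\gamma$ is reduced. Hence every limit with nonzero nominal sensitivity is represented exactly on a whole interval of radii. For such a limit $\rho=O(\gamma)$, so stopping (8) after $k$ steps leaves an error of $O(\gamma^{2k+1})$.

### D. Limits with Vanishing Sensitivity

Condition (7) can fail for arbitrarily small $\gamma$, for example on a line with no nominal flow. The nominal anchor handles this case.

**Theorem 3.** *(Third-Order Accuracy)* Let $a=(\bar x,\bar u,0)$ solve $f=0$ with nonsingular Jacobian, and let $K>0$. For all sufficiently small $\gamma$, take $\mathcal U=\{u:\|u-\bar u\|\le K\gamma\}$. There is a cube $\mathcal P$ about $\bar x$ for which the margins built from $a$ and (5) give $\mathcal C=\mathcal U$. For every limit and every $u\in\mathcal U$,

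$$
0\le M(u)-\Phi(u)\le\omega\gamma^2+\big(\omega+\tfrac12\|W_{0,uu}\|\big)\|u-\bar u\|^2,\qquad\omega=O(\gamma).
$$

### E. Computational Limits

Theorems 2 and 3 cannot be strengthened by another polynomial-time construction, in the following sense.

**Theorem 4.** *(Optimality of the Threshold and the Exponent)* Fix $\varepsilon>0$. Consider star networks with one generator, identical lossless lines, a fixed solvable dispatch, a regular region, and only one limit that can be violated.

(i) Deciding robust feasibility is coNP-hard when that limit has curvature ratio $1+\varepsilon$. This remains true if $|\Phi(\bar u)|$ is at least an inverse polynomial in the network size.

(ii) Let $s$ be the bit length of the network data and of $D$, and fix $K\ge1$. Unless P = NP, no algorithm that is polynomial in $s$ and in the bit length of $\gamma$ computes $\Phi(\bar u)$ within $2^{s^K}\gamma^{3+\varepsilon}$ for all $\gamma\le2^{-s^K}$.

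For any fixed $\rho<1$, Theorem 2(ii) resolves the gap in (i) with logarithmically many power flow solutions. On the instances in (ii), the error in Theorem 3 is a polynomial in $s$ times $\gamma^3$. The reduction uses correlated loads with a rectangular matrix $D$.

## V. Algorithm for Robust OPF Problems

### A. Sequential Convex Restriction

We keep the outer loop of [1] and change the restriction. Limits that are affine in $u$ alone are imposed unchanged. Limits that hold strictly for all $(u,\xi)\in\mathcal U\times\mathcal B$ are dropped.

*Initialization:* Choose $u^{(0)}\in\mathcal U$, such as the nominal OPF solution, and set $k=0$.

**Step 1:** For each remaining limit, compute the worst-case anchor at $u^{(k)}$ by (8) and form its margin $M_j^{(k)}$.

**Step 2:** Let $u^{(k+1)}$ minimize $c^Tu$ over $u\in\mathcal U$ subject to $M_j^{(k)}(u)\le0$ for all $j$.

**Step 3:** Increase $k$ and return to Step 1.

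### B. Convergence and Optimality Gap

Call $(x^*,u^*)$ a *nondegenerate nominal optimum* if the following conditions hold.

1. It is the unique global minimizer for $\xi=0$, and its power flow Jacobian is nonsingular.
2. After $x$ is eliminated, the active constraint gradients are linearly independent, their multipliers are positive, and the second-order sufficient condition holds.
3. Each active limit is affine in $u$ alone or has $g_\xi\neq0$.
4. The set of points satisfying (2) with $\|\xi\|\le1$ and $c^Tu\le c^Tu^*+1$ is bounded.

In (1), shifting $p_{\rm g,ref}$ along $\alpha$ can be offset by $\Delta$. These conditions are understood after that redundancy is removed, for instance by fixing the sum of the setpoints.

**Theorem 5.** *(Convergence to Solutions of the Robust Problem)*

(i) Let $\mathcal R$ be regular and let every $u\in\mathcal U$ be solvable. Suppose the anchored limits have a common curvature ratio $\rho<1$ on $\mathcal U$, with uniformly bounded $H$. If the first subproblem is feasible, then so are all later ones. The iterates $u^{(k)}$, $k\ge1$, are robustly feasible and have nonincreasing cost. Every limit point is a Fritz John point of

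$$\min\{c^Tu:\ u\in\mathcal U,\ \Phi_j(u)\le0,\ j\in\mathcal O\},\tag{10}$$

and hence a KKT point under the Mangasarian–Fromovitz condition.

(ii) Let $(x^*,u^*)$ be a nondegenerate nominal optimum. There are neighborhoods $\mathcal P$ of $x^*$ and $\mathcal U$ of $u^*$ with the following property. For all sufficiently small $\gamma$, problem (3) has a unique global minimizer, and the algorithm with bounds (5) and $u^{(0)}=u^*$ converges to it.

Part (ii) takes all solution branches into account, so the optimality gap studied in [1] is zero in the limit.

## VI. Analytical Case Studies

### A. Illustrative Example Using a 3-Bus System

Consider a lossless path 1–2–3 with reactances $1-1/b$ and $1/b$, where $b>1$. The generator holds $v_1=1$. The only load is a reactive load $q=q_0+\xi\in(0,0.09]$ at bus 3. Voltages are limited to $[0.8,1.2]$ and angle differences to $[-1,1]$.

The only admissible state has zero angles and

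$$
i=\tfrac12\big(1-\sqrt{1-4q}\big),\qquad v_2=1-(1-1/b)\,i,\qquad v_3=1-i .
$$

The larger end flow on line 2–3 is $S(q)=b(v_2^2-v_2v_3)=q+i^2/b$. Its worst-case value is $S(q_0+\gamma)$.

**Proposition 1.** For every choice of base point and envelopes, Theorem 2 of [1] requires the rating of line 2–3 to be at least $S(q_0+\gamma)+3.6(b-1)\gamma$.

*Proof.* That theorem bounds $v_2^2$ from above and $v_2v_3\cos(\theta_2-\theta_3)$ from below. The two bounds are taken separately, over a polytope containing the admissible state for every $\xi$. Let superscripts $\pm$ refer to $q_0\pm\gamma$. The resulting flow bound is at least

$$
b\big((v_2^-)^2-v_2^+v_3^+\big)=S(q_0+\gamma)+b\big((v_2^-)^2-(v_2^+)^2\big).
$$

Since $v_2\ge0.9$ and $di/dq\ge1$, the last term is at least $b\cdot1.8\,(1-1/b)\cdot2\gamma$. ∎

Because $S$ and $S'$ are positive, Theorem 2 certifies the exact rating $S(q_0+\gamma)$ for all small $\gamma$.

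### B. Exactness on PQ Networks of Any Size

Consider a network of arbitrary topology with one slack bus and $n$ PQ buses. Write $V=V^{\rm oc}+Z\mathbf i$, where $\mathbf i$ is the vector of injected currents and $Z$ is the nonsingular impedance matrix. The complex injections are $s^{(0)}+\sigma\odot\xi$, with $\xi\in\mathbb C^n$ and all $\sigma_k>0$.

Use the state $x_k=\mathbf i_k/\sigma_k$, and let $(x^{(0)},V^{(0)})$ be a nominal solution. Put $A=Z\operatorname{diag}(\sigma)$, with rows $A_k$, and define

$$
\kappa=\max_k\|A_k\|,\qquad\chi=\|\operatorname{diag}(x^{(0)})A\| .
$$

The row norm $\kappa$ is familiar from the solvability condition of [20]. The product $\kappa\gamma$ is the largest voltage fluctuation predicted by the flat-voltage linear model.

The number $\chi$ measures nominal loading. Suppose that $Z$ is symmetric and $\sigma_k^2$ is proportional to $|\mathbf i_k^{(0)}|$. The entrywise modulus of $\operatorname{diag}(x^{(0)})A$ is then symmetric and similar to $|Z|\operatorname{diag}|\mathbf i^{(0)}|$. Hence $\chi\le\max_k\sum_l|Z_{kl}||\mathbf i^{(0)}_l|$, which is the usual bound on the nominal voltage drop.

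**Proposition 2.** Suppose that $0.95\le|V_k^{(0)}|\le1.05$ for all $k$, that $\chi\le0.1$, and that $\kappa\gamma\le0.09$. Let $\mathcal P$ be the ball of radius $1/(8\kappa)$ about $x^{(0)}$, and let $\mathcal U=\{\bar u\}$. Then:

- $\mathcal R$ is regular and $\bar u$ is solvable.
- For $\xi\in\mathcal B$, every power flow solution with all $|V_k|\ge0.825$ lies in the interior of $\mathcal P$.
- Every upper or lower voltage limit has curvature ratio $0.93$. So does every nonconstant affine function of the currents, such as the active or reactive power of the slack bus.

Theorem 2 therefore treats all these limits exactly, with constants that do not depend on $n$.

## VII. Conclusion

Anchoring each constraint at its worst-case power flow solution gives a robust convex restriction that is exact at its base dispatch when the curvature ratio is below one. Without that condition it is accurate to third order. Both statements are best possible unless P = NP.

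The construction needs a regular region, which [1] does not, so at large radii [1] may certify dispatches that ours does not. It also requires several power flow solutions for each nearly active limit. We have not run numerical experiments, and the radii that Lemma 2 certifies on transmission test cases remain to be measured.

## Appendix

### A. Proof of Lemma 1

For a solution $y$, we have $0=f(y)-f(a)=[J\ \ J'](y-a)$. Here $[J\ \ J']$ is the average of $\nabla f$ over the segment from $a$ to $y$, so it lies in the convex hull of $\nabla f(\mathcal R)$. Thus $y-a=T\delta$ for some $T\in\mathcal T$. Any solution can serve as $a$, so the case $\delta=0$ proves uniqueness.

We have $\Lambda=h$ at solutions, and $\nabla_x\Lambda(a)=0$. Taylor's theorem gives

$$h(y)=h(a)+g^T\delta+\tfrac12(y-a)^T\nabla^2\Lambda(\tilde y)(y-a)$$

for some $\tilde y$ on the segment. This is (4).

Finally, differentiate $F(u,\xi)=\Lambda(x(u,\xi),u,\xi)$ twice at the anchor. The second derivatives of $x$ are multiplied by $\nabla_x\Lambda(a)=0$. The gradient is therefore $g$, and the Hessian is $T^T\nabla^2\Lambda(a)T$ with $T$ formed from $\nabla f(a)$. ∎

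### B. Proof of Lemma 2

The first two bounds are convex conditions on $\nabla f(y)$, so they hold on the convex hull. Hence each $J$ is nonsingular and $\|J^{-1}J_0\|\le1/(1-\epsilon_1)$. The upper block of $T-T_0$ equals $-J^{-1}[J\ \ J']T_0$ and the lower block is zero. Thus $\|T-T_0\|\le\eta$. Now write

$$
W-W_0=T^T\big(\nabla^2\Lambda(y)-\nabla^2\Lambda(a)\big)T+\big(T^T\nabla^2\Lambda(a)T-T_0^T\nabla^2\Lambda(a)T_0\big).
$$

The two terms are bounded in norm by the two terms of $\omega$. The required properties of (5) follow. ∎

### C. Proof of Lemma 3

Since $H_{uu}\succeq0$, $M$ is a maximum of convex functions. The S-lemma [17] states that a quadratic function is at most $t$ on $\mathcal B$ if and only if, for some $\lambda\ge0$, its sum with $\frac\lambda2(\gamma^2-\|\xi\|^2)$ is at most $t$ everywhere. For $Q(u,\cdot)$, the supremum of this sum is infinite unless $\lambda\ge d_i$ for all $i$. In that case it equals

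$$Q(u,0)+\frac{\lambda\gamma^2}{2}+\sum_i\frac{(e_i^Tr(u))^2}{2(\lambda-d_i)},$$

where $0/0=0$ and a positive number divided by zero is $+\infty$. The variables $t_i$ bound the summands. ∎

### D. Proof of Theorem 1

By (4) and $W\preceq H$, every solution $y=(x,u,\xi)$ satisfies $h_j(y)\le M_j(u)$. This proves $\Phi_j\le M_j$.

Consider the set of $(u,\xi)\in\mathcal C\times\mathcal B$ that have a solution. It is nonempty because it contains the parameters of the anchors. It is relatively closed because $\mathcal P$ is compact.

It is also relatively open. Each of its solutions has $h_j\le M_j(u)<0$ for all $j\in\mathcal F$, so the state is interior to $\mathcal P$. The Jacobian is nonsingular, and the implicit function theorem supplies smooth solutions in $\mathcal P$ for nearby parameters.

Since $\mathcal C\times\mathcal B$ is convex, the set is all of $\mathcal C\times\mathcal B$. Uniqueness follows from Lemma 1. On $\mathcal S$ we have $\Phi_j\le M_j\le0$ for every limit. ∎

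### E. Proof of Theorem 2

Let $\Theta(\xi)=\gamma g_\xi(\xi)/\|g_\xi(\xi)\|$ and $e=\Theta(\xi)/\gamma$. By Lemma 1,

$$\nabla\Theta(\xi)=\frac{\gamma\,(I-ee^T)\,\nabla^2_{\xi\xi}F(\bar u,\xi)}{\|g_\xi(\xi)\|}.$$

By (7), this matrix has norm at most $\rho$. So $\Theta$ is a contraction of $\mathcal B$. The iteration converges to its fixed point $\xi^*$, and $\|\xi^{(k+1)}-\xi^{(k)}\|\le\rho^k\gamma$.

Take any anchor with $\|\bar\xi\|=\gamma$. Put $\lambda=\|g_\xi\|/\gamma$, $d=\xi-\bar\xi$, and $\delta_u=u-\bar u$. Condition (7) gives $\lambda-L\ge(1-\rho)\lambda>0$. For $\xi\in\mathcal B$,

$$0\le\tfrac\lambda2(\gamma^2-\|\xi\|^2)=-\lambda\bar\xi^Td-\tfrac\lambda2\|d\|^2 .$$

Add this quantity to $Q$ and use $H_{\xi\xi}\preceq LI$:

$$
Q(u,\xi)\le h(a)+g_u^T\delta_u+\tfrac12\delta_u^TH_{uu}\delta_u+(g_\xi-\lambda\bar\xi+H_{\xi u}\delta_u)^Td-\tfrac{(1-\rho)\lambda}{2}\|d\|^2.\tag{11}
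$$

We have $g_\xi=\lambda\Theta(\bar\xi)$. Maximizing over all $d$ yields

$$
M(u)\le h(a)+g_u^T\delta_u+\tfrac12\delta_u^TH_{uu}\delta_u+\frac{\|\lambda(\Theta(\bar\xi)-\bar\xi)+H_{\xi u}\delta_u\|^2}{2(1-\rho)\lambda}.\tag{12}
$$

(i) Let $\bar\xi=\xi^*$. Since $F\le Q$, (11) at $u=\bar u$ gives

$$F(\bar u,\xi)\le F(\bar u,\xi^*)-\tfrac12(1-\rho)\lambda\|\xi-\xi^*\|^2 .$$

So $\xi^*$ is the unique maximizer and $h(a)=\Phi(\bar u)$. Let $\bar L$ bound $\|W\|$ on $\mathcal H(a)$. Apply (4) to $\Phi(u)\ge F(u,\xi^*)$ for a lower bound, and (12) for an upper bound:

$$
\Phi(\bar u)+g_u^T\delta_u-\tfrac{\bar L}2\|\delta_u\|^2\le\Phi(u)\le M(u)\le\Phi(\bar u)+g_u^T\delta_u+C_1\|\delta_u\|^2.\tag{13}
$$

Here $C_1=\frac12\|H_{uu}\|+\|H_{\xi u}\|^2/(2(1-\rho)\lambda)$. Take $C=C_1+\bar L/2$.

(ii) Apply (12) with $\bar\xi=\xi^{(k)}$ and $u=\bar u$. Use $h(a)\le\Phi(\bar u)$ and $\|\Theta(\bar\xi)-\bar\xi\|\le\rho^k\gamma$.

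(iii) By (i), $M_j(\bar u)=\Phi_j(\bar u)$ for all $j$. Solvability and compactness of $\mathcal B$ give $\Phi_j(\bar u)<0$ for the faces. Robust feasibility in $\mathcal P$ is exactly the statement that $\Phi_j(\bar u)\le0$ for the limits. ∎

### F. Proof of Theorem 3

Give the cube the half-width $(\|T_0\|(K+1)+1)\gamma$. Then $\operatorname{diam}\mathcal R=O(\gamma)$, so Lemma 2 applies for small $\gamma$ with $\omega=O(\gamma)$.

Each face is $\pm(x_i-\bar x_i)$ minus the half-width, so its gradient satisfies $\|g\|\le\|T_0\|$. Also $\|\delta\|\le(K+1)\gamma$. Its margin is therefore at most $-\gamma+O(\gamma^2)<0$ on $\mathcal U$. Hence $\mathcal C=\mathcal U$, and Theorem 1 applies.

For any limit, (4) and (5) give

$$0\le Q-F=\tfrac12\delta^T(H-W)\delta\le\omega\|\delta\|^2+\tfrac12\|W_{0,uu}\|\,\|u-\bar u\|^2 .$$

Since $\|\delta\|^2\le\gamma^2+\|u-\bar u\|^2$, maximizing over $\xi$ proves the claim. ∎

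### G. Proof of Theorem 4

*1) A Hard Cubic Form:* This step is due to Nesterov [16]. Let $G$ be a graph with $N$ vertices, at least one edge, and clique number $k$. Let $z$ have one coordinate per vertex and one per edge, and put

$$\Gamma(z)=\sum_{e=\{i,j\}}z_iz_jz_e .$$

The Motzkin–Straus theorem [18] states that the maximum of $\sum_{e=\{i,j\}}t_it_j$ over the unit simplex is $(1-1/k)/2$. Apply Cauchy–Schwarz in the edge coordinates, and use $\max_r r^2\sqrt{1-r^2}=2/\sqrt{27}$. This gives

$$\max_{\|z\|=1}\Gamma(z)=m_k:=\sqrt{2(1-1/k)/27}.$$

For $2\le k\le N$, we have $m_k-m_{k-1}\ge1/(8N^2)$.

*2) The Network:* For each edge, take the four linear forms $\pm z_i\pm z_j\pm z_e$ with an even number of minus signs. Their sum is zero, their squares sum to $4(z_i^2+z_j^2+z_e^2)$, and their cubes sum to $24z_iz_jz_e$.

For a coordinate that occurs in $d$ of these triples, add $2(N-d)$ copies of the coordinate and equally many of its negative. We obtain $O(N^3)$ forms $q_l(z)$ with

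$$
\sum_lq_l=0,\qquad\sum_lq_l^2=4N\|z\|^2,\qquad\sum_lq_l^3=24\,\Gamma(z),\qquad q_l^2\le3\|z\|^2.
$$

Place the generator at the hub of a star, with voltage one. For each $l$, attach a leaf with reactive load $q_l(z)$ through a line of unit reactance. Give the hub the reactive load $8N\tau\gamma\,\xi_0$, where $\tau\in[0,1)$ is rational. All active loads and setpoints are zero, and $\xi=(\xi_0,z)$.

Limit voltages to $[0.9,1.1]$ and angle differences to $[-1,1]$. Make all other limits loose, except for the upper limit on the reactive generation $q_{\rm g}$.

*3) Its Worst Case:* Let $\gamma\le1/100$. The only admissible state has zero angles, $\Delta=0$, and $v_l=1-t(q_l)$, where

$$t(q)=\tfrac12\big(1-\sqrt{1-4q}\big)=q+q^2+2q^3+5q^4+\cdots .$$

Line $l$ draws the reactive power $t(q_l)$ from the hub. Successive coefficients have ratio below four, so the terms beyond the cubic total at most $6q^4$ in absolute value when $|q|\le1/24$. Therefore

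$$
q_{\rm g}=8N\tau\gamma\,\xi_0+4N\|z\|^2+48\,\Gamma(z)+E,\qquad|E|\le72N\gamma^4 .
$$

To maximize the polynomial part, we may take $\xi_0=\gamma\beta$ with $\beta\in[0,1]$. The maximum over $z$ is then

$$4N\gamma^2\big(1+\tau^2-(\beta-\tau)^2\big)+48m_k\gamma^3(1-\beta^2)^{3/2}.$$

The function $(1-\beta^2)^{3/2}$ is $\frac32$-Lipschitz on $[0,1]$. The maximum over $\beta$ thus exceeds the value at $\beta=\tau$ by at most

$$\max_{r\ge0}\,(72m_k\gamma^3r-4N\gamma^2r^2)\le24\gamma^4 .$$

With $\vartheta=(1-\tau^2)^{3/2}$, we conclude that

$$
\Big|\max_{\mathcal B}q_{\rm g}-\Psi_k\Big|\le96N\gamma^4,\qquad\Psi_k=4N(1+\tau^2)\gamma^2+48\,\vartheta\,m_k\gamma^3.\tag{14}
$$

Consecutive values of $\Psi_k$ differ by at least $6\vartheta\gamma^3/N^2$. If $\gamma\le\vartheta/(100N^3)$, the error in (14) is less than one sixth of this amount.

*4) Its Curvature:* Let $\mathcal P$ be the cube of half-width $4\gamma$ about the flat state. It contains the states above in its interior. At the flat state, the inverse Jacobian has entries in $\{0,\pm1\}$. The derivatives of $f$ and $h$ up to order three are bounded on $\mathcal R$ by a polynomial in $N$.

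For $\gamma$ below an inverse polynomial in $N$, the inverse Jacobian and $\mu$ are therefore polynomially bounded at every anchor. Lemma 2 then gives regularity and $\omega\le\gamma\operatorname{poly}(N)$. Moreover,

$$\|\nabla^2_{\xi\xi}F\|\le4N\max_l t''(q_l)=8N(1+O(\gamma)).$$

The $\xi_0$ component of $g_\xi$ equals $8N\tau\gamma$ at every anchor. For $\tau>0$, the constant $L$ in (5) thus satisfies

$$\gamma L/\|g_\xi\|\le\big(1+\gamma\operatorname{poly}(N)\big)/\tau .$$

*5) The Reductions:* For (i), fix $\tau$ with $1<1/\tau<1+\varepsilon$. Take $\gamma$ to be an inverse polynomial in $N$ that meets the requirements above and makes the ratio at most $1+\varepsilon$. Given $2\le k'\le N$, choose a rational $q_{\rm g}^{\max}$ in the middle third of $[\Psi_{k'-1},\Psi_{k'}]$. By (14), the dispatch is robustly feasible exactly when $G$ has no clique of size $k'$. In either case, $|\Phi|\ge\vartheta\gamma^3/N^2$.

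For (ii), take $\tau=0$ and $q_{\rm g}^{\max}=0$, so that the data do not depend on $\gamma$. Choose $\gamma\le2^{-s^K}$ that meets the requirements above and satisfies $2^{s^K}\gamma^\varepsilon\le1/N^2$. A power of two with polynomial bit length suffices. The assumed algorithm has error at most $\gamma^3/N^2$, so by (14) its output determines the clique number. ∎

### H. Proof of Theorem 5

(i) Theorems 1 and 2 give

$$M_j^{(k+1)}(u^{(k+1)})=\Phi_j(u^{(k+1)})\le M_j^{(k)}(u^{(k+1)})\le0 .$$

Thus $u^{(k+1)}$ is robustly feasible, and it is feasible for the next subproblem. The cost is consequently nonincreasing for $k\ge1$.

By (13), $\Phi_j$ has gradient $g_u$, evaluated at the worst-case anchor. This gradient is continuous in $u$ because the maximizer is unique. The constant $C_1$ can be chosen uniformly, since $\|g_\xi\|$ has a positive minimum on $\mathcal U\times\mathcal B$.

Let $\tilde u$ be a limit point. Suppose some $\hat u\in\mathcal U$, with $d=\hat u-\tilde u$, satisfies $c^Td<0$ and $\nabla\Phi_j(\tilde u)^Td<0$ for every active $j$. Along the subsequence converging to $\tilde u$, (13) gives

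$$
\limsup_k M_j^{(k)}\big(u^{(k)}+t(\hat u-u^{(k)})\big)\le\Phi_j(\tilde u)+t\nabla\Phi_j(\tilde u)^Td+C_1t^2\|d\|^2 .
$$

For a small fixed $t>0$, the right side is negative for every $j$. These points are then eventually feasible for their subproblems, so $\lim_kc^Tu^{(k)}\le c^T\tilde u+t\,c^Td$. This contradicts $c^Tu^{(k)}\to c^T\tilde u$. No such $\hat u$ exists, and separation of convex sets gives the Fritz John conditions for (10).

(ii) Choose $\mathcal P$, then $\mathcal U$, then an upper bound on $\gamma$, small enough that:

- Lemma 2 applies at every anchor with uniformly bounded $H$ and $L$;
- every $u\in\mathcal U$ is solvable;
- the limits inactive at $u^*$ hold strictly;
- $\|g_\xi\|$ is bounded away from zero for the anchored limits.

Then $\rho=O(\gamma)$, and $C_1$ stays bounded as $\gamma\to0$. From now on, $j$ ranges over the limits active at $u^*$.

*Smoothness.* For an anchored limit, consider the equation

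$$e=\frac{\nabla_\xi F_j(u,\gamma e)}{\|\nabla_\xi F_j(u,\gamma e)\|}.$$

Its right side does not depend on $e$ at $\gamma=0$. The implicit function theorem gives a smooth solution $e_j(u,\gamma)$ near $(u^*,0)$. For $\gamma>0$, $\gamma e_j$ is the fixed point of (8). Hence $\Phi_j=F_j(u,\gamma e_j(u,\gamma))$ is smooth in $(u,\gamma)$, and it reduces to the nominal constraint at $\gamma=0$.

*Local uniqueness.* This is the standard sensitivity argument [19]. Near $(u^*,0)$, linear independence makes any Fritz John point a KKT point with multipliers $\nu_j$ close to the nominal ones. These multipliers are positive, so the point solves

$$c+\sum_j\nu_j\nabla\Phi_j=0,\qquad\Phi_j=0\ \text{ for all }j .$$

By condition 2, this system has a nonsingular Jacobian in $(u,\nu)$ at the nominal solution. Therefore some fixed closed neighborhood $\mathcal N\subset\operatorname{int}\mathcal U$ of $u^*$ contains at most one Fritz John point of (10) for each small $\gamma$.

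*The first step.* By linear independence, there is a direction $d$ with $\nabla_uF_j(u^*,0)^Td=-1$ for all $j$. Since $\Phi_j(u^*)=O(\gamma)$, (13) shows that $u^*+K\gamma d$ is feasible for the first subproblem, for a large fixed $K$ and all small $\gamma$. Part (i) applies, and all iterates with $k\ge1$ cost at most $c^Tu^*+O(\gamma)$.

*Localization.* By condition 4, the robustly feasible dispatches of cost at most $c^Tu^*+1$ form a compact set. So (3) has a minimizer, and its cost is at most $c^Tu^*+O(\gamma)$.

Consider points satisfying (2) with $\|\xi\|\le\gamma$ and this cost bound. As $\gamma\to0$, each of their limit points is a nominal global minimizer. By conditions 1 and 4, they converge uniformly to $(x^*,u^*,0)$.

For small $\gamma$, all iterates and all minimizers of (3) therefore lie in $\mathcal N$, with states interior to $\mathcal P$. Each such minimizer also minimizes (10), so it is a Fritz John point. By (i), so is each limit point of the algorithm. Local uniqueness makes all these points equal. ∎
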